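\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}

\begin{document}
\title{Short Proofs of Energy Error Estimates for Subspace Projection
and Inverse Power Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short proofs of the estimates of He, Hong, Xie, Yue and You
for symmetric positive definite eigenvalue problems. As in their work, the wanted
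eigenvalues must differ from the discarded Ritz values, and linear equations are
solved exactly. The energy and $L^2$ estimates for the subspace projection method
are read off from one exact formula for the error. The convergence estimate for
the inverse power method on an enriched subspace then follows because two
projectors have the same kernel. For the first $k$ eigenvectors, this removes one
factor from the original bound, and an example with $k=1$ shows that the
remaining constant is asymptotically attained.
\end{abstract}

\section{Introduction}
Discretized differential operators lead to large eigenvalue problems
$Au=\lambda u$ with a symmetric positive definite matrix $A$, and most solvers
for them project the problem onto a small subspace \cite{Saad}. In the multilevel
correction methods of \cite{LinXie,Xie}, this subspace is a fixed coarse space
enriched by the current approximations. He, Hong, Xie, Yue and You \cite{HHXYY}
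gave an algebraic theory of such methods in two parts. Their Theorems 3.1 and 3.2
bound the error of the projection method in the energy norm and in the
$L^2$-norm. Their Theorem 4.1 deduces an error reduction factor for the inverse
power method on the enriched subspace, and their Theorem 4.2 is a variant for one
eigenvector.

The first part has many relatives. Saad's theorem \cite[Theorem 4.6]{Saad}
compares a Ritz vector with the best approximation. Knyazev treats the energy
inner product and invariant subspaces \cite{KnyazevBook,Knyazev}, and Beattie
\cite{Beattie} studies the difference of the two approximations through a
Sylvester equation. The proof in \cite{HHXYY} expands this difference in Ritz
vectors, computes the coefficients by \cite[Lemma 6.4]{StrangFix}, and applies
Bessel's inequality separately for each norm. The same technique is used in the
later papers \cite{DWXZ,LiuVejchodsky}. For the second part, the only proof known
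to us is the block matrix computation in \cite{HHXYY}. Dang, Wang, Xie and Zhou
\cite{DWXZ} obtain a second order estimate for a different quantity, the error of
successive Ritz approximations.

Our aim is to prove both parts more simply, with the same or smaller constants.
Let $\cP$ and $\cR$ denote energy and $L^2$ projectors, let $\cV$ be the trial
space, and let $\cX$ be the span of the selected Ritz vectors. We use the two
identities
\[
(I-\lambda S)(u-\cP_\cX u)=u-\cP_\cV u,\qquad
\cP_{A^{-1}\cX}=\cP_{A^{-1}\cX}\cR_\cX ,
\]
where $S$ is a symmetric matrix whose nonzero eigenvalues are the reciprocals of
the discarded Ritz values. Each takes one line to verify. The first replaces all
four coefficient computations in \cite[Section 3]{HHXYY}. The second, applied to
the \emph{unwanted} eigenvectors, replaces the block matrix computation. Apart
from the spectral theorem and the min-max principle, everything needed for the
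theorems is proved here.

The paper is arranged as follows. Section 2 fixes the notation and recalls two
standard facts. Section 3 proves the error estimates for the projection method.
Section 4 treats the inverse power method, and corrects a misprint in the variant
for one eigenvector. Section 5 records the consequence for multigrid methods, and
Section 6 concludes.

\section{Subspace projection method}
Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite and let
$T=A^{-1}$. The inner products $(x,y)=x^Ty$ and $(x,y)_A=x^TAy$ have the norms
$\|\cdot\|_2$ and $\|\cdot\|_A$. The corresponding orthogonal projectors onto a
subspace $\cX$ are $\cR_\cX$ and $\cP_\cX$, respectively. The eigenpairs
$(\lambda_i,u_i)$ of $A$ are chosen so that
\[
\lambda_1\le\cdots\le\lambda_n,\qquad (u_i,u_j)_A=\delta_{ij},
\]
and we put $\mu_i=1/\lambda_i$. The vectors $\sqrt{\lambda_i}\,u_i$ are then
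$L^2$-orthonormal.

The Ritz pairs $(\widetilde\lambda_j,\widetilde u_j)\in\mathbb R\times\cV$ of an
$m$-dimensional subspace $\cV$ satisfy
$(\widetilde u_j,v)_A=\widetilde\lambda_j(\widetilde u_j,v)$ for all $v\in\cV$.
With $\widetilde\mu_j=1/\widetilde\lambda_j$, we arrange that
\begin{equation}\label{Ritz}
\widetilde\lambda_1\le\cdots\le\widetilde\lambda_m,\qquad
(\widetilde u_i,\widetilde u_j)_A=\delta_{ij},\qquad
(\widetilde u_i,\widetilde u_j)=\widetilde\mu_j\delta_{ij}.
\end{equation}
The min-max principle gives $\widetilde\mu_j\le\mu_j$. As in \cite{HHXYY}, the
quality of $\cV$ is measured by
\[
\eta_\cV:=\sup_{\|g\|_2=1}\|(I-\cP_\cV)Tg\|_A .
\]
The first standard fact is the Aubin--Nitsche inequality.

\begin{proposition}\label{Duality}
If $z\perp_A\cV$, then $\|z\|_2\le\eta_\cV\|z\|_A$.
\end{proposition}
\begin{proof}
We have $\|z\|_2^2=(z,Tz)_A=(z,(I-\cP_\cV)Tz)_A\le\eta_\cV\|z\|_A\|z\|_2$.
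\end{proof}

The second is familiar from the theory of angles between subspaces.

\begin{proposition}\label{Count}
For any inner product on $\mathbb R^n$, let $\varphi_1,\dots,\varphi_n$ be an
orthonormal basis and $Q$ an orthogonal projector of rank $k$. If
$\cI\subset\{1,\dots,n\}$ has $k$ elements, then
\[
\sum_{i\in\cI}\|\varphi_i-Q\varphi_i\|^2=\sum_{j\notin\cI}\|Q\varphi_j\|^2 .
\]
\end{proposition}
\begin{proof}
Since $\sum_{j=1}^n\|Q\varphi_j\|^2={\rm trace}\,Q=k$, both sides equal
$k-\sum_{i\in\cI}\|Q\varphi_i\|^2$.
\end{proof}

\section{Energy error estimate}
Select any index set $\cJ\subset\{1,\dots,m\}$ and define
\begin{equation}\label{DefS}
\cX:={\rm span}\{\widetilde u_j:j\in\cJ\},\qquad
S:=\sum_{j\notin\cJ}\widetilde u_j\widetilde u_j^T,
\end{equation}
where $j\notin\cJ$ runs over the remaining indices in $\{1,\dots,m\}$. The matrix
$S$ is symmetric. By \eqref{Ritz}, its nonzero eigenvalues are the numbers
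$\widetilde\mu_j$, $j\notin\cJ$, and
\begin{equation}\label{PropS}
SA=\cP_\cV-\cP_\cX,\qquad S\cP_\cX=0,\qquad SAS=S .
\end{equation}

\begin{lemma}\label{Identity}
If $Au=\lambda u$, then the errors $e:=u-\cP_\cX u$ and $z:=u-\cP_\cV u$ satisfy
\[
(I-\lambda S)e=z .
\]
\end{lemma}
\begin{proof}
From \eqref{PropS}, $e-z=SAu=\lambda Su=\lambda Se$.
\end{proof}

\begin{theorem}\label{Energy}
Let $(\lambda,u)$ be an eigenpair of $A$, let $\mu=1/\lambda$, and set
\[
\delta:=\min_{j\notin\cJ}|\mu-\widetilde\mu_j|,\qquad
\nu:=\max_{j\notin\cJ}\widetilde\mu_j ,
\]
with $\delta=\infty$ and $\nu=0$ if $\cX=\cV$. If $\delta>0$, then
\begin{align}
\|u-\cP_\cX u\|_A&\le\sqrt{1+\frac{\nu}{\delta^2}\eta_\cV^2}\;\|u-\cP_\cV u\|_A,
\label{EstA}\\
\|u-\cP_\cX u\|_2&\le\kappa\eta_\cV\|u-\cP_\cV u\|_A
\le\kappa\eta_\cV\|u-\cP_\cX u\|_A,\label{EstL2}
\end{align}
where
\begin{equation}\label{Kappa}
\kappa:=\max\Big\{1,\frac{\mu}{\delta}\Big\}\le1+\frac{\nu}{\delta}.
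\end{equation}
\end{theorem}
\begin{proof}
Lemma \ref{Identity} gives $e=\mu(\mu I-S)^{-1}z$ and $e-z=S(\mu I-S)^{-1}z$.
Since $e-z\in\cV$, $z\perp_A\cV$ and $SAS=S$, it follows that
\[
\|e\|_A^2=\|z\|_A^2+z^TS(\mu I-S)^{-2}z .
\]
From the eigenvalues of $S$ we see that $\|S(\mu I-S)^{-2}\|_2\le\nu/\delta^2$
and $\|\mu(\mu I-S)^{-1}\|_2\le\kappa$. Together with
$\|z\|_2\le\eta_\cV\|z\|_A\le\eta_\cV\|e\|_A$, this proves \eqref{EstA} and
\eqref{EstL2}. Finally, \eqref{Kappa} holds because $\mu\le\delta+\nu$.
\end{proof}

The choice $\cJ=\{i\}$, for which $\nu\le\widetilde\mu_1$, gives both estimates
of \cite[Theorem 3.1]{HHXYY}. The choice $\cJ=\{1,\dots,k\}$, for which
$\nu=\widetilde\mu_{k+1}$, gives both estimates of \cite[Theorem 3.2]{HHXYY}. The
condition $\delta>0$ is needed there too, for the constants to be defined.

\begin{remark}
Inverting a shifted operator on the discarded Ritz vectors is a classical idea,
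found in \cite{Saad,Beattie}. The inner product of Lemma \ref{Identity} with a
discarded Ritz vector is equivalent to the identity of Strang and Fix for that
vector. Those arguments determine the part $e-z$ of the error. Here the whole
error is the image of $z$ under a symmetric matrix with known spectrum, so one
formula serves both norms.
\end{remark}

\section{Inverse power method on a subspace}
Fix a coarse subspace $\cK\subset\mathbb R^n$. The following step contains
Algorithms 4.1 and 4.2 of \cite{HHXYY}.

\begin{algorithm}\label{Alg}
{\bf One inverse power step on the enriched subspace}\\
Let $\cY^{(\ell)}$ be the span of the $k$ current eigenvector approximations.
\begin{enumerate}
\item Compute the Ritz pairs of $\cV:=\cK+\cY^{(\ell)}$, and select $k$ of them,
with index set $\cJ$.
\item Solve $Ay_j=\widetilde\lambda_j\widetilde u_j$ for $j\in\cJ$, and put
$\cY^{(\ell+1)}:={\rm span}\{y_j:j\in\cJ\}$.
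\end{enumerate}
\end{algorithm}

In the notation \eqref{DefS}, the output is $\cY^{(\ell+1)}=T\cX$. Following
\cite{HHXYY}, we compare the energy error after Step 2 with the $L^2$ error
before it. This comparison takes up most of the original proof. We derive it
without choosing a basis of $\cX$ or of $T\cX$.

\begin{lemma}\label{Step}
Let $\cX$ be a $k$-dimensional subspace on which $\|x\|_A^2\le a\|x\|_2^2$. Let
$\cI\subset\{1,\dots,n\}$ have $k$ elements, and let $\lambda_j\ge b>0$ for
$j\notin\cI$. Then
\[
\sum_{i\in\cI}\|u_i-\cP_{T\cX}u_i\|_A^2
\le\frac ab\sum_{i\in\cI}\lambda_i\|u_i-\cR_\cX u_i\|_2^2 .
\]
\end{lemma}
\begin{proof}
Since $(v,Tx)_A=(v,x)$, the projectors $\cP_{T\cX}$ and $\cR_\cX$ have the same
kernel. Hence, for every $v\in\mathbb R^n$,
\[
\|\cP_{T\cX}v\|_A^2=\|\cP_{T\cX}\cR_\cX v\|_A^2\le\|\cR_\cX v\|_A^2
\le a\|\cR_\cX v\|_2^2 .
\]
Taking $v=u_j$ with $j\notin\cI$, and using $\lambda_j/b\ge1$, we obtain
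\[
\sum_{j\notin\cI}\|\cP_{T\cX}u_j\|_A^2
\le\frac ab\sum_{j\notin\cI}\big\|\cR_\cX\big(\sqrt{\lambda_j}\,u_j\big)\big\|_2^2 .
\]
This is the assertion, by Proposition \ref{Count} for the $A$-orthonormal basis
$\{u_j\}$ on the left and for the $L^2$-orthonormal basis
$\{\sqrt{\lambda_j}\,u_j\}$ on the right.
\end{proof}

We now come to the main result. The error for the first $k$ eigenvectors is
\[
d_\ell:=\Big(\sum_{i=1}^k\|u_i-\cP_{\cY^{(\ell)}}u_i\|_A^2\Big)^{1/2}.
\]

\begin{theorem}\label{Main}
In Algorithm \ref{Alg}, let $k<\dim\cV$ and $\cJ=\{1,\dots,k\}$. Assume that
$\delta_k:=\mu_k-\widetilde\mu_{k+1}>0$, which always holds if
$\lambda_k<\lambda_{k+1}$. Then
\begin{equation}\label{Rate}
d_{\ell+1}\le\sqrt{\frac{\lambda_k}{\lambda_{k+1}}}\,\sqrt{\widetilde\lambda_k}\,
\Big(1+\frac{\widetilde\mu_{k+1}}{\delta_k}\Big)\eta_\cV\,d_\ell .
\end{equation}
\end{theorem}
\begin{proof}
For $i\le k<j$ we have $\mu_i-\widetilde\mu_j\ge\delta_k$. Therefore
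\eqref{EstL2}, \eqref{Kappa} and the inclusion $\cY^{(\ell)}\subset\cV$ give
\[
\|u_i-\cR_\cX u_i\|_2\le\|u_i-\cP_\cX u_i\|_2
\le\Big(1+\frac{\widetilde\mu_{k+1}}{\delta_k}\Big)\eta_\cV
\|u_i-\cP_{\cY^{(\ell)}}u_i\|_A .
\]
Insert this into Lemma \ref{Step} with $\cI=\{1,\dots,k\}$,
$a=\widetilde\lambda_k$ and $b=\lambda_{k+1}$, and use $\lambda_i\le\lambda_k$.
\end{proof}

Since $\widetilde\mu_{k+1}\le\mu_{k+1}\le\mu_k$, the number $\delta_k$ is the gap
$\delta_{k,k}^{(\ell+1)}=\min_{j>k}|\widetilde\mu_j-\mu_k|$ of \cite{HHXYY}. The
bound in \cite[Theorem 4.1]{HHXYY} is thus the right-hand side of \eqref{Rate}
multiplied by
\[
\theta=\sqrt{1+\widetilde\mu_{k+1}\eta_\cV^2/\delta_k^2}\ \ge 1 .
\]
So Theorem \ref{Main} contains that theorem, and the factor $\theta$ is not needed.

\begin{remark}
The proof in \cite{HHXYY} rewrites $d_{\ell+1}^2$ as a sum over the normalized
vectors $y_j$. That step is justified when the $y_j$ are $A$-orthogonal, which
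they need not be if $k>1$. The question does not arise in Lemma \ref{Step},
where all sums run over exact eigenvectors.
\end{remark}

The same argument applies to a single eigenvector anywhere in the spectrum,
whatever rule is used to select the Ritz vector.

\begin{theorem}\label{Single}
In Algorithm \ref{Alg}, let $k=1$ and $\cJ=\{i\}$. Let $(\lambda,u)$ be an
eigenpair of $A$, let $\mu=1/\lambda$, and assume that
$\delta:=\min_{j\ne i}|\mu-\widetilde\mu_j|>0$. Then
\[
\|u-\cP_{\cY^{(\ell+1)}}u\|_A\le
\sqrt{\frac{\lambda\widetilde\lambda_i}{\lambda_1}}\;\kappa\eta_\cV
\|u-\cP_{\cY^{(\ell)}}u\|_A,
\]
where $\kappa=\max\{1,\mu/\delta\}\le1+\widetilde\mu_1/\delta$.
\end{theorem}
\begin{proof}
After normalizing $u$, choose the eigenbasis so that $u=u_p$ for some $p$. As
before, \eqref{EstL2} gives
$\|u-\cR_\cX u\|_2\le\kappa\eta_\cV\|u-\cP_{\cY^{(\ell)}}u\|_A$. Apply Lemma
\ref{Step} with $\cI=\{p\}$, $a=\widetilde\lambda_i$ and $b=\lambda_1$.
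\end{proof}

In place of $\kappa$, the statement of \cite[Theorem 4.2]{HHXYY} has
$\theta'(1+1/\delta)$, where
$\theta'=(1+\widetilde\mu_1\eta_\cV^2/\delta^2)^{1/2}$. This is evidently a
misprint for $\theta'(1+\widetilde\mu_1/\delta)$, the constant supplied by the
theorem invoked in its proof. Theorem \ref{Single} implies the corrected
statement in all cases, and the printed one whenever $\lambda\ge1$. The next
example shows that a correction is necessary, and that \eqref{Rate} is sharp.

\begin{remark}
For small $s>0$, let $A=B^{-1}$ with the positive definite matrix
\[
B=\begin{pmatrix}2&0&s^2\\0&1&s\\s^2&s&s^2+s^4\end{pmatrix}.
\]
The columns $v_1,v_2,v_3$ of $B^{1/2}$ are $A$-orthonormal, and they satisfy
$(v_i,v_j)=B_{ij}$ and $Tv_j=\sum_iB_{ij}v_i$. Thus $u_1=\sum_jc_jv_j$ with
$Bc=\mu_1c$, and we may take all $c_j>0$ by the Perron--Frobenius theorem. Choose
$k=1$, $\cJ=\{1\}$, $\cK={\rm span}\{v_2\}$ and
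$\cY^{(\ell)}={\rm span}\{c_1v_1+c_2v_2\}$. The Ritz vectors are $v_1$ and $v_2$,
and
\[
\widetilde\mu_1=2,\qquad\widetilde\mu_2=1,\qquad
\eta_\cV=\|v_3\|_2=s\sqrt{1+s^2},\qquad d_\ell=c_3 .
\]
Since $Tv_1\perp_Av_2$, we have $d_{\ell+1}\ge c_2=sc_3/(\mu_1-1)$. As $s\to0$,
we have $\mu_1\to2$ and $\mu_2\to1$. Hence $d_{\ell+1}/d_\ell\ge s(1+o(1))$,
while the factor in \eqref{Rate} is $s(1+o(1))$. So \eqref{Rate} cannot be
improved by any absolute constant factor smaller than one.

Now replace $A$ by $sA$. This divides $\delta$ by $s$ and leaves
$d_{\ell+1}/d_\ell$, $\theta'$ and $\widetilde\lambda_1^{1/2}\eta_\cV$ unchanged.
The factor printed in \cite[Theorem 4.2]{HHXYY} becomes $s(1+o(1))/\sqrt2$, so
the printed bound fails for $u_1$, the eigenvector closest to the iterate.
\end{remark}

\section{Multigrid methods for eigenvalue problem}
Assume that $\lambda_k<\lambda_{k+1}$ and $\dim\cK>k$, and let $\lambda_{k,\cK}$
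be the $k$-th Ritz value of $\cK$. From $\cK\subset\cV$ we get
$\eta_\cV\le\eta_\cK$ and $\widetilde\lambda_k\le\lambda_{k,\cK}$. Moreover,
$1+\widetilde\mu_{k+1}/\delta_k=\mu_k/\delta_k\le\mu_k/(\mu_k-\mu_{k+1})$. If the
first $k$ Ritz pairs are selected at every step, Theorem \ref{Main} therefore
yields
\begin{equation}\label{Uniform}
d_\ell\le\gamma^\ell d_0,\qquad
\gamma:=\frac{\sqrt{\lambda_k\lambda_{k+1}}}{\lambda_{k+1}-\lambda_k}
\sqrt{\lambda_{k,\cK}}\;\eta_\cK .
\end{equation}
The iteration converges whenever $\gamma<1$, whether $\cK$ comes from a coarse
mesh or from algebraic coarsening.

A finite element problem $Au=\lambda Mu$ is covered by applying the results to
$M^{-1/2}AM^{-1/2}$. For the Dirichlet Laplacian on a convex polygon or
polyhedron, with nested linear element spaces $\cK=V_H\subset V_h$ on
shape-regular meshes, the standard finite element estimate gives $\eta_\cK\le CH$
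\cite{BrennerScott}. Then \eqref{Uniform} is the geometric multigrid estimate of
\cite[Section 5]{HHXYY}, with the dependence on the eigenvalue gap written out.

\section{Concluding remarks}
We have derived the energy and $L^2$ estimates of \cite{HHXYY}, for any selection
of Ritz vectors with a positive gap, from the identity $(I-\lambda S)e=z$. The
convergence theorem needs in addition only the common kernel of $\cP_{T\cX}$ and
$\cR_\cX$, and the fact that the trace of a projector is its rank. Its proof does
not use the energy estimate \eqref{EstA}, which is why the factor $\theta$
disappears. Inexact solution of the linear equations has not been considered.

\end{document}
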